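\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\regret}{\operatorname{regret}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nn}{\mathbf{n}}

\title{Thompson Sampling for Risk-Sensitive Reinforcement Learning:\\ A Concavity Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when Thompson sampling works for reinforcement learning with objectives that weight the quantiles of the return. If the weighting function is concave (risk-averse), as for CVaR, then under every prior Thompson sampling attains the minimax Bayesian regret, up to logarithmic factors and lower-order terms. If the weighting function is smooth and not concave, then its worst-case Bayesian regret is linear, even with four states and a single unknown reward distribution. Rounding the rewards to a sufficiently coarse grid restores the optimal rate for every smooth weighting function.
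\end{abstract}

\section{Introduction}

In risk-sensitive reinforcement learning, a policy is judged by the distribution of its return. Bastani, Ma, Shen and Xu~\cite{bastani} began the study of regret for the objectives
\begin{align}
\label{eqn:phi}
\Phi(\pi)=\int_0^1F_{\pi}^\dagger(\tau)\,dG(\tau),
\end{align}
where $F_\pi^\dagger$ is the quantile function of the return and $G$ is an $L$-Lipschitz weighting function. Concave $G$ give the spectral risk measures, including conditional value-at-risk (CVaR). Other choices express risk seeking or mixed attitudes. For $K$ episodes of length $T$, with $S$ states and $A$ actions, they state a regret bound of $\tilde O(LT^{3/2}S^{3/2}\sqrt{AK})$ for an optimistic algorithm. They ask whether the two extra factors of $\sqrt S$ can be removed, and whether Thompson sampling applies to these objectives.

One might expect the second question to be routine, since analyses of optimism usually transfer to Thompson sampling~\cite{osband13,russo14}. We show that the answer depends on the shape of $G$. If $G$ is concave, then under every prior, Thompson sampling (denoted $\mathfrak A$) has Bayesian regret
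\begin{align*}
\regret(\mathfrak A)=\tilde O\left(\Lambda_G\,T\sqrt{SAK}\right),
\qquad\text{where}\qquad
\Lambda_G=\sup_{0<\tau\le1}\frac{G(\tau)}{\sqrt\tau}\in[1,\sqrt L],
\end{align*}
plus a term that is polylogarithmic in $K$ (Theorem~\ref{thm:main}). The reward distributions are unknown and arbitrary. No algorithm improves on this rate in any of $G,T,S,A,K$ (Theorem~\ref{thm:lower}).

If instead $G''$ is positive and continuous on some interval, however short, then the worst-case Bayesian regret of $\mathfrak A$ is $\Omega(K)$ (Theorem~\ref{thm:linear}). The prior is correct, the posterior and the planner are exact, and the optimal policy is unique. If $G$ has a convex kink, then the regret can be $\Omega(TS\sqrt{AK})$ even when the rewards are known (Theorem~\ref{thm:kink}). Thus, among piecewise smooth weighting functions, Thompson sampling has the rate $\sqrt{SAK}$ \emph{if and only if} $G$ is concave (Corollary~\ref{cor:dichotomy}).

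The main difficulty is that an optimal policy depends on the reward accumulated so far. It can therefore adapt to fine details of a sampled reward distribution, which $K$ episodes do not reveal. Its return distribution in the true model may then be far from the planned one. One statistic is nevertheless stable, namely the expected value of a monotone loss that the policy minimizes. When $G$ is concave, this statistic gives a lower bound on $\Phi$. When $G$ has a convex part, the remaining discrepancy costs a constant in every episode.

This explanation also suggests a remedy. In~\cite{bastani}, rewards are discretized to make planning feasible, and a finer grid costs only running time. For Thompson sampling, the grid has a statistical role. Spacing of order $\sqrt{SA/K}$ gives the optimal rate $\tilde O(T\sqrt{SAK})$ for every smooth $G$ (Theorem~\ref{thm:rounded}), whereas spacing of order $1/K$ can give linear regret.

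\textbf{Related work.}
For $\alpha$-CVaR with returns in $[0,1]$ and known reward distributions, Wang, Kallus and Sun~\cite{wang23} proved a lower bound of order $\sqrt{SAK/\alpha}$. They matched it with an optimistic algorithm under a density assumption, which Chen~\cite{chen26} removed. Optimistic algorithms are also known for optimized certainty equivalents~\cite{wang25} and for Lipschitz risk measures with function approximation~\cite{chen24}. These works do not give the minimax rate for general spectral risk measures.

Thompson sampling for the expected return is studied in~\cite{strens,osband13,osband17}. Goo and Hong~\cite{goo} recently established its minimax optimality, so we do not claim the case $G(\tau)=\tau$ as new. Risk-sensitive Thompson sampling has been analyzed in bandits~\cite{baudry,chang22,chang26}, where a policy cannot react to accumulated reward. We are not aware of earlier regret bounds for Thompson sampling in MDPs under~(\ref{eqn:phi}) with nonlinear $G$.

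Our upper bound builds on several known ideas: the transfer of confidence sets to posterior samples~\cite{osband13,russo14}, the expected-loss representation of spectral risk~\cite{bauerle21}, total variance arguments~\cite{azar}, reference value functions~\cite{zhang20}, and the union bound over count profiles of Zhang, Chen, Lee and Du~\cite{zhang24}. Lemma~\ref{lem:loss}(iii) extends the self-bounding argument of~\cite{chen26} from CVaR to all concave $G$. The main additional step is a chaining argument over the infinite-dimensional family of losses.

\section{Problem Formulation}

\textbf{Markov decision process.}
An MDP $\M=(\mathcal S,\mathcal A,D,P,R,T)$ has $S$ states, $A$ actions, a known initial distribution $D$, and horizon $T$. Taking action $a$ in state $s$ produces a next state $s'\sim P(s,a)$ and, independently, a reward $r\sim R(s,a)$ in $[0,1]$. Policies may be randomized and history-dependent. We write $y_t=r_1+\dots+r_{t-1}$ for the cumulative reward and $Z=y_{T+1}$ for the return. For a function $f(s,y)$ and a triple $x=(s,y,a)$, let
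\begin{align*}
Qf(x)=\E[f(s',y+r)]\qquad\text{and}\qquad\VV f(x)=\Var[f(s',y+r)].
\end{align*}
For a signed measure $\nu$, we write $\nu f=\int f\,d\nu$.

\textbf{Risk-sensitive objective.}
For a CDF $F$ on $[0,T]$, let $F^\dagger(\tau)=\inf\{z:F(z)\ge\tau\}$. Since $F^\dagger(\tau)>z$ exactly when $\tau>F(z)$, Fubini's theorem gives the identity of~\cite[Lemma~5.1]{bastani}:
\begin{align}
\label{eqn:cdf}
\Phi(F):=\int_0^1F^\dagger(\tau)\,dG(\tau)=T-\int_0^TG(F(z))\,dz.
\end{align}
We write $\Phi_\M(\pi)$ for this value when $F$ is the CDF of the return of $\pi$ in $\M$. The $\alpha$-CVaR objective has $G(\tau)=\min\{\tau/\alpha,1\}$, so that $L=1/\alpha$ and $\Lambda_G=1/\sqrt\alpha$.

\textbf{Assumptions.}
We keep two assumptions from~\cite{bastani}.
\begin{assumption}
$G$ is nondecreasing and $L$-Lipschitz, with $G(0)=0$ and $G(1)=1$.
\end{assumption}
\begin{assumption}
A planner maps each $\M$, measurably, to a maximizer $\pi_\M^*$ of $\Phi_\M$.
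\end{assumption}

\textbf{Bayesian regret.}
The pair $(P,R)$ is drawn from a known prior, which may have arbitrary correlations. An algorithm chooses the policy $\pi^k$ for episode $k$ from the earlier episodes $H_k$. Its regret is
\begin{align*}
\regret=\E\left[\sum_{k=1}^K\Phi_\M(\pi_\M^*)-\Phi_\M(\pi^k)\right],
\end{align*}
where the expectation includes the draw of $\M$. The worst case is taken over priors, for given $S,A,T,K$. Throughout, $\iota=\log(8SATK)$ and $B=LT$. The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide absolute constants, and $c_G>0$ depends only on $G$.

\section{Losses for Optimal Risk-Sensitive Policies}
\label{sec:policy}

In this section, we attach to each MDP a loss function whose expectation is minimized by the optimal policy.

\textbf{Supporting loss.}
For $\beta\ge0$, call $G$ \emph{$\beta$-semiconcave} if $G(\tau)-\beta\tau^2/2$ is concave. This includes every concave $G$, with $\beta=0$, and every $G\in C^2[0,1]$. Let $g$ be the right derivative of $G$ (the left derivative at $1$). For CDFs $F,F'$ on $[0,T]$, semiconcavity gives
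\begin{align}
\label{eqn:psi}
\Psi(F,F'):=\int_0^T\Big(G(F)+g(F)(F'-F)-G(F')\Big)\,dz\ \ge\ -\frac{\beta T}2\|F-F'\|_\infty^2.
\end{align}
Let $\mathcal L$ be the set of nonincreasing $L$-Lipschitz functions $[0,\infty)\to[0,B]$ that vanish on $[T,\infty)$.

\begin{lemma}
\label{lem:loss}
Let $G$ be $\beta$-semiconcave and let $F$ be the CDF of the return of $\pi_\M^*$ in $\M$. Define $\ell_\M\in\mathcal L$ by $\ell_\M(y)=\int_y^Tg(F(z))\,dz$ for $y\le T$. For every CDF $F'$ on $[0,T]$, the following hold:
\begin{enumerate}
\item[(i)] $\Phi(F)-\Phi(F')=\int\ell_\M\,dF'-\int\ell_\M\,dF-\Psi(F,F')$.
\item[(ii)] The policy $\pi_\M^*$ minimizes $\E[\ell_\M(Z)]$ in $\M$.
\item[(iii)] If $G$ is concave, then $\int\ell_\M^2\,dF'\le T^2\Lambda_G^2+2B\,\Psi(F,F')$.
\end{enumerate}
\end{lemma}
\begin{proof}
Claim (i) follows from~(\ref{eqn:cdf}) and $\int\ell_\M\,dF'=\int_0^Tg(F)F'\,dz$.

For (ii), let $F'$ be the CDF of another policy in $\M$. Mixing the two policies achieves $F_\theta=F+\theta(F'-F)$ for every $\theta\in[0,1]$. By optimality, (i) and~(\ref{eqn:psi}),
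\begin{align*}
0\le\Phi(F)-\Phi(F_\theta)\le\theta\int\ell_\M\,d(F'-F)+\beta T\theta^2/2.
\end{align*}
Divide by $\theta$ and let $\theta\to0$.

For (iii), let $\psi\ge0$ be the integrand in~(\ref{eqn:psi}). Concavity and $G(0)=0$ give $G(F)\ge g(F)F$, so
$g(F)F'\le G(F')+\psi\le\Lambda_G\sqrt{F'}+\psi$.
Multiplying by $g(F)\le L$ and applying the AM--GM inequality, we get $g(F)^2F'\le\Lambda_G^2+2L\psi$. Finally, Cauchy--Schwarz gives $\int\ell_\M^2\,dF'\le T\int_0^Tg(F)^2F'\,dz$.
\end{proof}

\textbf{Greedy policies.}
Define value functions on the augmented state space~\cite{bauerle11,bastani} by
\begin{align*}
V^\M_{T+1}(s,y)=\ell_\M(y)\qquad\text{and}\qquad V_t^\M(s,y)=\min_aQV^\M_{t+1}(s,y,a).
\end{align*}
They take values in $[0,B]$, and they are nonincreasing and $L$-Lipschitz in $y$. Call an action \emph{greedy} if it attains the minimum. By Lemma~\ref{lem:loss}(ii), $\pi_\M^*$ takes greedy actions almost surely in $\M$.

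Optimality does not determine a policy on histories that are impossible in $\M$, and such histories may occur in another MDP. For semiconcave $G$, we therefore adopt the convention that $\pi_\M^*$ is greedy at \emph{every} history. Any planner can be brought into this form by one pass of value iteration. Our lower bounds do not use this convention.

\section{Thompson Sampling Algorithm}

Algorithm~\ref{alg:main} is standard Thompson sampling, with the planner for $\Phi$.

\begin{algorithm}[h]
\caption{Thompson Sampling ($\mathfrak A$)}
\label{alg:main}
\begin{algorithmic}[1]
\FOR{$k=1,\dots,K$}
\STATE Draw $\M^k$ from the posterior distribution of $\M$ given $H_k$
\STATE Run $\pi^k=\pi^*_{\M^k}$ for one episode and record the states, actions and rewards
\ENDFOR
\end{algorithmic}
\end{algorithm}

\textbf{Guarantees under risk aversion.}
Our first two results give matching upper and lower bounds.

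\begin{theorem}
\label{thm:main}
If $G$ is concave, then for every prior,
\begin{align*}
\regret(\mathfrak A)\lesssim\iota^2\Lambda_GT\sqrt{SAK}+\iota^4L^2T^2S^{5/2}A.
\end{align*}
\end{theorem}

\begin{theorem}
\label{thm:lower}
Let $G$ be $\beta$-semiconcave, $S\ge8$, $A\ge2$, $T\ge2\log_2S$, and $K\ge(L+\beta)^2SA$. There is a prior under which every algorithm has $\regret\gtrsim\Lambda_GT\sqrt{SAK}$.
\end{theorem}

The proofs are in Section~\ref{sec:proof} and Appendix~\ref{app:lower}. The leading term is smaller than the bound stated in~\cite{bastani} by a factor of at least $S\sqrt{TL}$, up to logarithms. That bound concerns a fixed MDP rather than a prior; we discuss a prior-free variant at the end of Section~\ref{sec:proof}. For CVaR, we obtain the rate of~\cite{wang23,chen26} after rescaling the return, without knowing the reward distributions.

\textbf{Failure without risk aversion.}
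A piecewise smooth function can fail to be concave in two ways, and each one harms Thompson sampling.

\begin{theorem}
\label{thm:linear}
Suppose that $G$ is $C^2$ near some $p\in(0,1)$ and $G''(p)>0$. For every $K$, there is a prior with $S=4$ and $A=T=2$, in which everything except one reward distribution is known, such that $\regret(\mathfrak A)\ge c_GK$ for every planner.
\end{theorem}

\begin{theorem}
\label{thm:kink}
Suppose that $G$ has left and right derivatives $g_-<g_+$ at some $p\in(0,1)$. Let $S\ge8$, $A\ge2$, $T\ge2\log_2S$, and $K\ge S^2A$. There is a prior with known deterministic rewards in $\{0,\frac12,1\}$ such that $\regret(\mathfrak A)\ge c_GTS\sqrt{AK}$ for every planner.
\end{theorem}

The proofs are in Appendices~\ref{app:linear} and~\ref{app:kink}. The first uses regularity of $G$ only near $p$, so it also covers the inverse-S weighting of~\cite{tversky}. The second covers trimmed means and upper-tail CVaR.

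\begin{corollary}
\label{cor:dichotomy}
Fix a weighting function $G$ that is $C^2$ outside a finite set. The worst-case Bayesian regret of $\mathfrak A$ is $\tilde O(T\sqrt{SAK}+\mathrm{poly}(S,A,T))$ if and only if $G$ is concave.
\end{corollary}
\begin{proof}
Sufficiency is Theorem~\ref{thm:main}. Suppose $G$ is not concave. If $G''>0$ somewhere inside a piece, apply Theorem~\ref{thm:linear}. Otherwise $G$ is concave on each piece, so its derivative must jump upward at a breakpoint. Apply Theorem~\ref{thm:kink} with $A=2$, $T=\lceil2\log_2S\rceil$, and $K$ a large fixed power of $S$.
\end{proof}

\textbf{Discretized algorithm.}
Let $\M_m$ be $\M$ with every reward $r$ replaced by $\lceil mr\rceil/m$. The algorithm $\mathfrak A_m$ rounds each observed reward in this way and runs Algorithm~\ref{alg:main} on $\M_m$, with the induced prior. Its regret is still measured in $\M$.

\begin{theorem}
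\label{thm:rounded}
For every prior and every $G$, we have $\regret(\mathfrak A_m)\lesssim KT/m+\iota LT\sqrt{SA(S+m+T)K}$. If $G$ is $\beta$-semiconcave and $m=\lceil\sqrt{K/((1+\beta)SA)}\rceil$, then
\begin{align*}
\regret(\mathfrak A_m)\lesssim\iota^2(L+\sqrt\beta)\,T\sqrt{SAK}+\iota^3(L^2+\beta)T^2S^{5/2}A.
\end{align*}
\end{theorem}

The proof is in Appendix~\ref{app:rounded}. By Theorem~\ref{thm:lower}, the leading term of the second bound is optimal in $T,S,A,K$ up to logarithms. The first bound gives regret $\tilde O(K^{2/3})$ for every $G$. In particular, the instances in Theorem~\ref{thm:linear} are learnable, and the linear regret is due to the algorithm.

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

The proof has three steps, and three supporting lemmas are proved in Appendix~\ref{app:lemmas}. First, we reduce the regret to the error that each sampled MDP makes in predicting its own loss. Second, we bound every part of the one-step error except the part in which the empirical transitions act on the sampled value function. These two objects are dependent, and a uniform bound would lose a factor of $\sqrt S$. Third, we approximate the sampled value function by a sequence of reference functions, drawn from classes small enough for a union bound.

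Write $\ell^k,V^k,P^k,R^k,Q^k$ for the objects attached to $\M^k$. Let $Z_k$ be the return in episode $k$, and let $x_{k,t}=(s_{k,t},y_{k,t},a_{k,t})$. Define
\begin{align*}
\Delta=\E\sum_{k=1}^K\Big(\ell^k(Z_k)-V_1^k(s_{k,1},0)\Big)
\qquad\text{and}\qquad
\Sigma^2=\E\sum_{k=1}^K\ell^k(Z_k)^2.
\end{align*}

\begin{lemma}
\label{lem:key}
If $G$ is semiconcave, then $\Delta\lesssim\iota^2\sqrt{SA}\,(\Sigma+T\sqrt K)+\iota^3L^2T^2S^{5/2}A$.
\end{lemma}

\textbf{Reduction to Lemma~\ref{lem:key}.}
Let $F_k$ and $F_k'$ be the CDFs of the return of $\pi^k$ in $\M^k$ and in $\M$, respectively. Since $\M^k$ and $\M$ have the same distribution, $\E[\Phi_\M(\pi_\M^*)]=\E[\Phi(F_k)]$. Lemma~\ref{lem:loss}(i) then gives
\begin{align}
\label{eqn:decomp}
\regret(\mathfrak A)=\E\sum_k\big(\Phi(F_k)-\Phi(F_k')\big)=\Delta-\E\sum_k\Psi(F_k,F_k').
\end{align}
If $G$ is concave, then both the regret and $\E\sum_k\Psi(F_k,F_k')$ are nonnegative, so both are at most $\Delta$. By Lemma~\ref{lem:loss}(iii), $\Sigma^2\le KT^2\Lambda_G^2+2B\Delta$. Hence Lemma~\ref{lem:key} gives
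\begin{align*}
\Delta\lesssim\iota^2\Lambda_GT\sqrt{SAK}+\iota^2\sqrt{SAB\Delta}+\iota^3L^2T^2S^{5/2}A.
\end{align*}
Solving for $\Delta$ proves Theorem~\ref{thm:main}. The rest of this section proves Lemma~\ref{lem:key}.

\textbf{Confidence sets.}
Given $\M$, draw in advance an independent i.i.d.\ sequence of next states and rewards for each pair $(s,a)$. The $i$th visit to the pair uses the $i$th entry. Let $\hat P_n(s,a)$ and $\hat R_n(s,a)$ be the empirical distributions of the first $n$ entries. Let $N_k(s,a)$ be the number of visits before episode $k$, and let $\nn_k(s,a)$ be the largest power of two that is at most $\max\{1,N_k(s,a)\}$. We abbreviate $n_{k,t}=\nn_k(s_{k,t},a_{k,t})$.

Let $\mathcal C_k$ be the set of MDPs $\M'$ such that for every $(s,a)$, with $n=\nn_k(s,a)$,
\begin{align}
\label{eqn:conf}
|(\hat\nu-\nu)f|\le C_0\left(\sqrt{\Var_\nu(f)\,\iota/n}+\iota/n\right)
\end{align}
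holds in the following cases, where $C_0$ is a large absolute constant:
\begin{itemize}
\item $(\hat\nu,\nu)=(\hat P_n(s,a),P'(s,a))$, and $f$ is the indicator of a state or $V_t^{\M'}(\cdot,y)/B$ for some $t,y$.
\item $(\hat\nu,\nu)=(\hat R_n(s,a),R'(s,a))$, and $f$ is the indicator of an interval (possibly a single point).
\end{itemize}
The condition is vacuous for $n=1$, so $\mathcal C_k$ is determined by $H_k$. Let $\mathcal E_k$ be the event that both $\M$ and $\M^k$ lie in $\mathcal C_k$.

\begin{lemma}
\label{lem:event}
We have $\mathbb P[\mathcal E_k]\ge1-2/(K^2T)$.
\end{lemma}

When $k$ and $(s,a)$ are fixed, we write $P$ for $P(s,a)$, $\hat P$ for $\hat P_{\nn_k(s,a)}(s,a)$, and so on. The operators $Q$ and $\VV$ always refer to the true MDP. By Jensen's inequality and the law of total variance,
\begin{align}
\label{eqn:total}
\E_{r\sim R}\sqrt{\Var_Pf(\cdot,y+r)}\le\sqrt{\VV f(x)}
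\qquad\text{and}\qquad
\Var_{r\sim R}\big[Pf(\cdot,y+r)\big]\le\VV f(x).
\end{align}
Define $b(n)=B\min\{1,C_1\sqrt{S\iota/n}\}$, for a large absolute constant $C_1$.

\begin{lemma}
\label{lem:step}
Let $x=(s,y,a)$, $n=\nn_k(s,a)$, $\lambda=\iota/n$ and $V=V^k_{t+1}$. On $\mathcal E_k$, we have:
\begin{enumerate}
\item[(i)] $|(\hat P-P)f|\lesssim\sqrt{S\lambda\Var_Pf}+BS\lambda$ for every $f:\mathcal S\to[0,B]$.
\item[(ii)] $|(Q-Q^k)V(x)|\le b(n)$.
\item[(iii)] $(Q-Q^k)V(x)=\E_{r\sim R}\big[(P-\hat P)V(\cdot,y+r)\big]+O\big(\iota\sqrt{\lambda\,\VV V(x)}+\iota BS\lambda\big)$.
\end{enumerate}
\end{lemma}

\textbf{Reference functions.}
We next approximate each loss from above, with small relative error.

\begin{lemma}
\label{lem:net}
For each integer $j\ge0$, there is a set $\mathcal N_j\subseteq\mathcal L$ with $\log|\mathcal N_j|\lesssim2^j\iota^2$, and a map $\ell\mapsto[\ell]_j$ from $\mathcal L$ to $\mathcal N_j$, such that $\ell\le[\ell]_j\le(1+2^{-j})\ell+3L/K$.
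\end{lemma}
\begin{proof}
Let $\mathcal Y=\{0,1/K,\dots,T\}$ and $\epsilon=L/K$. Associate to $\ell$ the sequence $\lfloor\log_{1+2^{-j}}(1+\ell(y)/\epsilon)\rfloor$, for $y\in\mathcal Y$. It is nonincreasing, with integer values between $0$ and $O(2^j\iota)$. Hence there are at most $(KT+2)^{O(2^j\iota)}$ such sequences.

Let $[\ell]_j$ be the pointwise supremum of all members of $\mathcal L$ that have the same sequence as $\ell$. It lies in $\mathcal L$, and $[\ell]_j\le(1+2^{-j})\ell+\epsilon$ on $\mathcal Y$. Between grid points, monotonicity of $[\ell]_j$ and the Lipschitz property of $\ell$ give the same bound with an additional $2\epsilon$.
\end{proof}

A \emph{profile} $\nn$ assigns a power of two in $[1,KT]$ to each pair. For $\ell\in\mathcal L$, let $W^{\ell,\nn}_{T+1}(s,y)=\ell(y)$ and
\begin{align*}
W_t^{\ell,\nn}(s,y)=\min\Big\{B,\ \min_a\big[QW_{t+1}^{\ell,\nn}(s,y,a)+b(\nn(s,a))\big]\Big\}.
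\end{align*}
These functions are $L$-Lipschitz in $y$ and are determined by $\M$, $\ell$ and $\nn$. Let $W^{j,k}$ be the function obtained with $\ell=[\ell^k]_j$ and $\nn=\nn_k$. For a random family $f=(f^k_t)$, define a seminorm and an error term by
\begin{align*}
\|f\|^2=\E\sum_{k,t}\one(\mathcal E_k)\,\VV f_{t+1}^k(x_{k,t})
\qquad\text{and}\qquad
\Gamma^2=B\,\E\sum_{k,t}b(n_{k,t}).
\end{align*}
Note that $\Gamma\ge B$, because $b(n_{1,1})=B$. We write $V$ and $W^j$ for the families $(V^k_t)$ and $(W^{j,k}_t)$.

\begin{lemma}
\label{lem:variance}
On $\mathcal E_k$, we have $W^{j,k}\ge V^k$. Moreover, $\|V\|\lesssim\Sigma+\Gamma$ and $\|W^j-V\|\lesssim2^{-j}\Sigma+\Gamma$.
\end{lemma}
\begin{proof}
The first claim follows by backward induction. Indeed, with $b=b(\nn_k(s,a))$, Lemma~\ref{lem:step}(ii) gives $QW^{j,k}_{t+1}+b\ge QV_{t+1}^k+b\ge Q^kV^k_{t+1}$.

Condition on $(\M,H_k,\M^k)$, suppose $\mathcal E_k$ holds, and let $f$ be $V^k$ or $W^{j,k}-V^k$. In both cases $f$ takes values in $[0,B]$. At a greedy action for $\M^k$, we have $V_t^k=Q^kV_{t+1}^k$ and $W_t^{j,k}\le QW_{t+1}^{j,k}+b$. By Lemma~\ref{lem:step}(ii), in both cases
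\begin{align*}
f_t(s_{k,t},y_{k,t})\le Qf_{t+1}(x_{k,t})+2b(n_{k,t}).
\end{align*}
Therefore $f_t^2\le(Qf_{t+1})^2+4Bb(n_{k,t})$ along the episode, and
\begin{align*}
\E\sum_t\VV f_{t+1}(x_{k,t})=\E\sum_t\big(f_{t+1}^2-(Qf_{t+1})^2\big)\le\E[f_{T+1}^2]+4B\,\E\sum_tb(n_{k,t}).
\end{align*}
The terminal value is $\ell^k(Z_k)$ in the first case and at most $2^{-j}\ell^k(Z_k)+3L/K$ in the second. Sum over $k$ and use $L/\sqrt K\le\Gamma$.
\end{proof}

Let $J=\lceil\log_2\sqrt S\rceil$, $U^{0,k}=W^{0,k}$, and $U^{j,k}=W^{j,k}-W^{j-1,k}$ for $1\le j\le J$. Then
\begin{align}
\label{eqn:chain}
V^k=\sum_{j=0}^JU^{j,k}-(W^{J,k}-V^k)\qquad\text{and}\qquad\|U^j\|\lesssim2^{-j}\Sigma+\Gamma.
\end{align}
The increments $U^{j,k}$ depend on the data through the profile. The next lemma says that the cost of this dependence is shared among all pairs.

\begin{lemma}
\label{lem:profile}
With probability at least $1-1/(KT)$, there are numbers $X(s,a)\ge0$ with $\sum_{s,a}X(s,a)\lesssim SA\iota^2$ and the following property. For all $k,t,s,a$, all $j\le J$ and all $y\in[0,T]$, the function $f=U_t^{j,k}(\cdot,y)$ satisfies
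\begin{align*}
|(\hat P-P)f|\lesssim\sqrt{\Var_P(f)\,\frac{X(s,a)+2^j\iota^2}{\nn_k(s,a)}}+B\,\frac{X(s,a)+2^j\iota^2}{\nn_k(s,a)}.
\end{align*}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Since $\pi^k$ is greedy for $\M^k$ at every history, telescoping gives
\begin{align*}
\Delta=\E\sum_{k,t}(Q-Q^k)V^k_{t+1}(x_{k,t}).
\end{align*}
Each summand is at most $B$. The event that some $\mathcal E_k$ fails, or that the conclusion of Lemma~\ref{lem:profile} fails, therefore contributes at most $3B$.

Call step $(k,t)$ \emph{early} if $N_k(s_{k,t},a_{k,t})<T$, and \emph{late} otherwise. Each pair has at most $2T$ early steps, so these contribute at most $2BSAT$. If a late step is the $i$th visit to its pair, then $i\le N_k+T\le4n_{k,t}$. Thus, for every pair,
\begin{align}
\label{eqn:counts}
\sum_{\text{late steps at }(s,a)}\frac1{n_{k,t}}\lesssim\iota,
\qquad\text{and in total}\qquad
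\sum_{\text{late steps}}\frac1{\sqrt{n_{k,t}}}\lesssim\sqrt{SAKT}.
\end{align}

On the late steps, apply Lemma~\ref{lem:step}(iii) and expand its first term using~(\ref{eqn:chain}). There are three kinds of terms. We bound each using~(\ref{eqn:total}), (\ref{eqn:counts}) and Cauchy--Schwarz.
\begin{itemize}
\item The $O(\cdot)$ term in Lemma~\ref{lem:step}(iii) contributes $O(\iota^2\sqrt{SA}\,\|V\|+\iota^3BS^2A)$.
\item The sum of $(X(s_{k,t},a_{k,t})+2^j\iota^2)/n_{k,t}$ over late steps is $O(2^jSA\iota^3)$. By Lemma~\ref{lem:profile}, the increment $U^j$ contributes $O(\sqrt{2^jSA\iota^3}\,\|U^j\|+2^j\iota^3BSA)$.
\item By Lemma~\ref{lem:step}(i), the remainder contributes $O(\iota S\sqrt A\,\|W^J-V\|+\iota^2BS^2A)$.
\end{itemize}
Now use Lemma~\ref{lem:variance}, the bounds $\sqrt S\le2^J\le2\sqrt S$, and the convergence of $\sum_j2^{-j/2}$. We obtain
\begin{align*}
\Delta\lesssim\iota^2\sqrt{SA}\,(\Sigma+\sqrt S\,\Gamma)+\iota^3BSA(S+T).
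\end{align*}
By~(\ref{eqn:counts}), $\Gamma^2\lesssim B^2(SAT+S\sqrt{\iota AKT})$. The AM--GM inequality then gives
\begin{align*}
\sqrt S\,\Gamma\lesssim BS\sqrt{AT}+T\sqrt K+B^2S^2\sqrt{\iota A/T}.
\end{align*}
Substituting $B=LT$ completes the proof.
\end{proof}

\textbf{A prior-free variant.}
Posterior sampling was used only in Lemma~\ref{lem:event} and in the first equality of~(\ref{eqn:decomp}). Suppose instead that $\M$ is fixed, and that an oracle measurably selects $\M^k\in\mathcal C_k$ with optimal value within $1/K$ of the supremum over $\mathcal C_k$. Then Lemma~\ref{lem:event} still holds, and the regret is at most the right side of~(\ref{eqn:decomp}) plus $2$. The bound of Theorem~\ref{thm:main} therefore holds for the expected regret of this rule on every MDP.

\section{Conclusion}

For piecewise smooth weighting functions, risk aversion is exactly the condition under which Thompson sampling attains the rate $\sqrt{SAK}$ for all priors. Under this condition its regret is minimax optimal to leading order, and the objective enters through $\Lambda_G$. For other smooth weighting functions, the exact algorithm can have linear regret, and coarse rounding repairs it.

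Several questions remain. We have not classified all Lipschitz weighting functions, optimized the lower-order terms, or addressed the cost of planning. Our hard priors depend on $K$, so the behavior under specific priors such as Dirichlet processes is not settled. We also do not know whether a simple change to Thompson sampling avoids the extra $\sqrt S$ in Theorem~\ref{thm:kink}.

\begin{thebibliography}{99}

\bibitem{bastani}
Osbert Bastani, Yecheng Jason Ma, Estelle Shen, and Wanqiao Xu.
Regret bounds for risk-sensitive reinforcement learning.
In \emph{NeurIPS}, 2022. arXiv:2210.05650.

\bibitem{osband13}
Ian Osband, Daniel Russo, and Benjamin Van Roy.
(More) efficient reinforcement learning via posterior sampling.
In \emph{NeurIPS}, 2013.

\bibitem{russo14}
Daniel Russo and Benjamin Van Roy.
Learning to optimize via posterior sampling.
\emph{Mathematics of Operations Research}, 39(4), 2014.

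\bibitem{wang23}
Kaiwen Wang, Nathan Kallus, and Wen Sun.
Near-minimax-optimal risk-sensitive reinforcement learning with CVaR.
In \emph{ICML}, 2023.

\bibitem{chen26}
Yuanlong Chen.
Continuity-free near-minimax leading-order regret for CVaR-UCBVI.
arXiv:2608.28960, 2026.

\bibitem{wang25}
Kaiwen Wang, Dawen Liang, Nathan Kallus, and Wen Sun.
A reductions approach to risk-sensitive reinforcement learning with optimized certainty equivalents.
In \emph{ICML}, 2025.

\bibitem{chen24}
Yu Chen, Xiangcheng Zhang, Siwei Wang, and Longbo Huang.
Provable risk-sensitive distributional reinforcement learning with general function approximation.
arXiv:2402.18159, 2024.

\bibitem{strens}
Malcolm Strens.
A Bayesian framework for reinforcement learning.
In \emph{ICML}, 2000.

\bibitem{osband17}
Ian Osband and Benjamin Van Roy.
Why is posterior sampling better than optimism for reinforcement learning?
In \emph{ICML}, 2017.

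\bibitem{goo}
Taewon Goo and Kihyuk Hong.
Minimax-optimality of posterior sampling for reinforcement learning.
arXiv:2609.33246, 2026.

\bibitem{baudry}
Dorian Baudry, Romain Gautron, Emilie Kaufmann, and Odalric-Ambrym Maillard.
Optimal Thompson sampling strategies for support-aware CVaR bandits.
In \emph{ICML}, 2021.

\bibitem{chang22}
Joel Q.~L. Chang and Vincent Y.~F. Tan.
A unifying theory of Thompson sampling for continuous risk-averse bandits.
In \emph{AAAI}, 2022. arXiv:2108.11345.

\bibitem{chang26}
Joel Q.~L. Chang.
Asymptotic optimality of Thompson sampling for risk-averse bandits with sub-Gaussian rewards.
arXiv:2606.09191, 2026.

\bibitem{bauerle21}
Nicole B\"auerle and Alexander Glauner.
Minimizing spectral risk measures applied to Markov decision processes.
\emph{Mathematical Methods of Operations Research}, 2021. arXiv:2012.04521.

\bibitem{azar}
Mohammad Gheshlaghi Azar, Ian Osband, and R\'emi Munos.
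Minimax regret bounds for reinforcement learning.
In \emph{ICML}, 2017.

\bibitem{zhang20}
Zihan Zhang, Yuan Zhou, and Xiangyang Ji.
Almost optimal model-free reinforcement learning via reference-advantage decomposition.
In \emph{NeurIPS}, 2020.

\bibitem{zhang24}
Zihan Zhang, Yuxin Chen, Jason D. Lee, and Simon S. Du.
Settling the sample complexity of online reinforcement learning.
In \emph{COLT}, 2024.

\bibitem{bauerle11}
Nicole B\"auerle and Jonathan Ott.
Markov decision processes with average-value-at-risk criteria.
\emph{Mathematical Methods of Operations Research}, 74(3):361--379, 2011.

\bibitem{tversky}
Amos Tversky and Daniel Kahneman.
Advances in prospect theory: Cumulative representation of uncertainty.
\emph{Journal of Risk and Uncertainty}, 5(4):297--323, 1992.

\end{thebibliography}

\appendix

\section{Proof of Lemmas for Section~\ref{sec:proof}}
\label{app:lemmas}

We use Bernstein's inequality in the following form. If $|f|\le M$ and $\hat\nu$ is the empirical distribution of $n$ independent samples from $\nu$, then with probability at least $1-2e^{-u}$,
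\begin{align}
\label{eqn:bernstein}
|(\hat\nu-\nu)f|\le\sqrt{2\Var_\nu(f)\,u/n}+2Mu/n.
\end{align}

\subsection{Proof of Lemma~\ref{lem:event}}

Condition on $\M$, so that $V^\M$ is fixed. Apply~(\ref{eqn:bernstein}) with $u$ a large multiple of $\iota$. Take a union bound over all pairs, all powers of two $n\le KT$, and the following polynomially many functions:
\begin{itemize}
\item indicators of states;
\item $V_t^\M(\cdot,y)/B$ for $t\le T+1$ and $y\in\mathcal Y=\{0,1/K,\dots,T\}$;
\item indicators of open, closed and half-open intervals whose endpoints are $0$, $1$, or quantiles of $R(s,a)$ at multiples of $1/(KT)$.
\end{itemize}
Moving $y$ to the nearest grid point changes $V_t^\M/B$ by at most $1/(KT)\le1/n$. Every interval in $[0,1]$ lies between two listed intervals (possibly empty) whose probabilities differ by at most $2/(KT)$. So~(\ref{eqn:conf}) extends to all $y$ and all intervals when $C_0$ is large, and $\mathbb P[\M\notin\mathcal C_k]\le1/(K^2T)$.

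Finally, $\mathcal C_k$ is determined by $H_k$, and $\M^k$ and $\M$ have the same distribution given $H_k$. The same bound therefore holds for $\M^k$. \qed

\subsection{Proof of Lemma~\ref{lem:step}}

Consider a single next state or an interval of rewards, with true, empirical and sampled probabilities $p$, $\hat p$ and $p'$. Apply~(\ref{eqn:conf}) to both $\M$ and $\M^k$, and use $p'(1-p')\le p(1-p)+|p-p'|$. This gives
\begin{align}
\label{eqn:atoms}
|\hat p-p|+|p'-p|\lesssim\sqrt{p(1-p)\lambda}+\lambda.
\end{align}
Multiplying by $|f(s')-Pf|$, summing over states and applying Cauchy--Schwarz proves (i). Summing without weights gives $\|P^k-P\|_1\lesssim\sqrt{S\lambda}$, since this norm is also at most $2$.

Next, let $h:[0,1]\to[0,B]$ be monotone. Each set $\{h>v\}$ is an interval; let $p_v$ be its probability under $R$. By~(\ref{eqn:atoms}),
\begin{align*}
|(R^k-R)h|\lesssim\sqrt\lambda\int_0^B\sqrt{p_v(1-p_v)}\,dv+B\lambda.
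\end{align*}
The left side is also at most $B$, so it is $O(B\sqrt\lambda)$. Together with the bound on $\|P^k-P\|_1$ and the monotonicity of $V$ in $y$, this proves (ii).

For a sharper bound, let $\sigma=\max\{\sqrt{\Var_Rh},B/\sqrt n\}$. Chebyshev's inequality gives $\sqrt{p_v(1-p_v)}\le\min\{1,\sigma/|v-Rh|\}$. The integral is therefore at most $2\sigma(1+\log(B/\sigma))\lesssim\iota\sigma$, and
\begin{align}
\label{eqn:reward}
|(R^k-R)h|\lesssim\iota\sqrt{\lambda\Var_Rh}+\iota B\lambda.
\end{align}

To prove (iii), apply the following decomposition to the function $(s',r)\mapsto V(s',y+r)$:
\begin{align*}
P\otimes R-P^k\otimes R^k=(P-\hat P)\otimes R+(\hat P-P^k)\otimes R+P\otimes(R-R^k)-(P-P^k)\otimes(R-R^k).
\end{align*}
The first term is the one displayed in (iii). For the second, we use~(\ref{eqn:conf}) for $\M^k$ and its own value function $f=V(\cdot,y+r)$. Since $P^k(s')\lesssim P(s')+\lambda$ by~(\ref{eqn:atoms}), we have
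\begin{align*}
\Var_{P^k}f\le P^k\big[(f-Pf)^2\big]\lesssim\Var_Pf+B^2S\lambda.
\end{align*}
By~(\ref{eqn:total}), the second term is then $O(\sqrt{\lambda\VV V(x)}+B\sqrt S\lambda)$. The third term is bounded by~(\ref{eqn:reward}) and~(\ref{eqn:total}), with $h(r)=PV(\cdot,y+r)$. The fourth is $O(\sqrt{S\lambda}\cdot B\sqrt\lambda)$. \qed

\subsection{Proof of Lemma~\ref{lem:profile}}

Condition on $\M$, and let $I=\lfloor\log_2KT\rfloor$. Order the profiles coordinatewise. A maximal chain doubles one coordinate at a time. It therefore has $SAI+1$ elements, and there are at most $(SA)^{SAI}$ maximal chains.

Fix a maximal chain $\gamma$. Let $\mathcal F_j^\gamma$ consist of the functions
\begin{align*}
W_t^{\ell,\nn}(\cdot,y)-W_t^{\ell',\nn}(\cdot,y),
\qquad\ell\in\mathcal N_j,\ \ell'\in\mathcal N_{j-1},\ \nn\in\gamma,\ t\le T+1,\ y\in\mathcal Y,
\end{align*}
with the second term omitted when $j=0$. This class does not depend on the data, and $\log|\mathcal F_j^\gamma|\lesssim2^j\iota^2$.

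Let $X_\gamma(s,a)$ be the least $v\ge0$ such that~(\ref{eqn:bernstein}) holds for $\hat P_n(s,a)$, with $M=B$ and $u=v+C2^j\iota^2$, simultaneously for all powers of two $n\le KT$, all $j\le J$, and all $f\in\mathcal F_j^\gamma$. For a large absolute constant $C$, a union bound gives $\mathbb P[X_\gamma(s,a)>v]\le e^{-v}$. Hence $\E[e^{X_\gamma(s,a)/2}]\le2$. These variables are independent across pairs, since each depends only on the samples of its own pair. By Markov's inequality,
\begin{align*}
\mathbb P\Big[\max_\gamma\sum_{s,a}X_\gamma(s,a)>v\Big]\le(SA)^{SAI}\,2^{SA}\,e^{-v/2}.
\end{align*}
This is at most $1/(KT)$ for some $v\lesssim SA\iota^2$.

The realized profiles $\nn_1\le\dots\le\nn_K$ lie in some maximal chain $\gamma$, and we take $X=X_\gamma$. Finally, moving $y$ to the grid changes $f$, and hence its standard deviation, by at most $2L/K\le2B/n$. \qed

\section{Proof of Theorem~\ref{thm:lower}}
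\label{app:lower}

We use the usual embedding of a bandit in a tree, as in~\cite{wang23}. Let $n$ be the power of two in $(S/16,S/8]$. An episode starts at the root of a deterministic binary tree with $n$ leaves and zero rewards. At internal nodes, surplus actions duplicate one of the two moves. We call the $N=nA$ leaf--action pairs \emph{arms}. Unused states are unreachable.

Since $\int_0^t(\tau(1-\tau))^{-1/2}d\tau=2\arcsin\sqrt t\le\pi\sqrt t$, there is $\tau\in(0,1)$ with $g(\tau)\sqrt{\tau(1-\tau)}\ge\Lambda_G/4$. In particular, $g(\tau)\ge1/2$ and $\tau\ge1/(16L^2)$. Let $\epsilon=\frac14\sqrt{\tau(1-\tau)N/K}$. The assumption on $K$ gives $\epsilon\le\tau/2$ and $\beta\epsilon\le1/4$. Thus $G$ has slope at least $g(\tau)-\beta\epsilon\ge g(\tau)/2$ on $[\tau-\epsilon,\tau]$.

Each arm leads to an absorbing state with reward $0$ with probability $\tau$, and otherwise to an absorbing state with reward $1$. For one uniformly random arm, $\tau$ is replaced by $\tau-\epsilon$. The agent spends $T'\ge T/2$ steps in the absorbing state. A policy that selects the special arm with probability $w$ has suboptimality
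\begin{align*}
T'\big(G(\tau-w\epsilon)-G(\tau-\epsilon)\big)\ge T'g(\tau)\epsilon(1-w)/2.
\end{align*}
The Bernoulli divergence satisfies $\mathrm{kl}(\tau,\tau-\epsilon)\le2\epsilon^2/(\tau(1-\tau))=N/(8K)$. Compare each model with the model that has no special arm. By the chain rule, Pinsker's inequality and Jensen's inequality, the expected fraction of episodes that use the special arm is at most
\begin{align*}
\frac1N+\sqrt{\frac{K\,\mathrm{kl}(\tau,\tau-\epsilon)}{2N}}\le\frac34.
\end{align*}
The regret is therefore at least $KT'g(\tau)\epsilon/8\gtrsim\Lambda_GT\sqrt{SAK}$. \qed

\section{Proof of Theorem~\ref{thm:linear}}
\label{app:linear}

The agent first receives a reward with a finely oscillating distribution, and then chooses between two lotteries. We show that the optimal policy follows the oscillation. A policy that follows the oscillation of a posterior sample then chooses the lotteries with the wrong overall frequency.

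\textbf{Step 1: Construction.}
Let $\epsilon$ be a small absolute constant, let $\omega=G''(p)$, and write $g=G'$. Choose $\kappa>0$ such that $[p-\kappa,p+2\kappa]\subset(0,1)$ and $G$ is $C^2$ with $|G''-\omega|\le\epsilon\omega$ on this interval. Let $\rho=\kappa/8$ and $m=8K$. We measure rewards in units of $1/(5m)$.

With probability $1-\rho$, the episode starts in a state $s_0$, which pays a reward from a known background distribution and leads to a sink with reward zero. With probability $\rho$, it starts in a state $s_1$, which pays $Y\in\{1,\dots,m\}$ and leads to $s_2$. Actions matter only in $s_2$. There, action $a\in\{0,1\}$ leads to the sink and pays $mi$, where $i\in\{0,1,2,3\}$ has distribution
\begin{align*}
\nu_0=\tfrac14(1,0,3,0)\qquad\text{or}\qquad\nu_1=\tfrac14(0,3,0,1).
\end{align*}
The only unknown is the distribution of $Y$, given by $\mu_j=(1+\sigma_j/4)/m$. Under the prior, $\sigma$ consists of $2K$ consecutive blocks $\pm(1,-1,-1,1)$ with independent uniform signs.

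To specify the background distribution, define a CDF $F^\circ$ on $\{0,\dots,4m+1\}$ by requiring $F^\circ(x)\in[p,p+\kappa]$ and
\begin{align*}
g(F^\circ(x))=g(p)+\frac x{4m}\big(g(p+\kappa)-g(p)\big)\qquad(0\le x\le4m).
\end{align*}
It puts mass at least $\kappa/(8m)=\rho/m$ on each of $1,\dots,4m$. If $Y$ were uniform and action $1$ were taken with probability $1/4$ independently of $Y$, then the branch through $s_1$ would contribute mass at most $\rho/m$ to each of these points and no mass elsewhere. We can therefore choose the background distribution so that, in this nominal case, the return has CDF $F^\circ$.

\textbf{Step 2: The objective.}
Let $\pi_j$ be the probability that a policy takes action $1$ given $Y=j$. Define
\begin{align*}
\xi_j=\sum_{l\le j}\mu_l-\frac jm\qquad\text{and}\qquad z_j=\sum_{l\le j}\mu_l\pi_l-\frac j{4m}-\frac{\xi_j}2.
\end{align*}
The block structure gives $|\xi_j|\le1/(4m)$, $\xi_m=0$, and $\sum_j\xi_j=0$. Let
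\begin{align*}
\bar\nu=\tfrac12(\nu_0+\nu_1)=\tfrac18(1,3,3,1),\qquad d=\nu_1-\nu_0=\tfrac14(-1,3,-3,1),\qquad e=\tfrac14(0,-1,2,-1),
\end{align*}
so that $e_i=\sum_{l<i}d_l$. For $0\le i\le3$ and $1\le j\le m$, the CDF of the return at $im+j$ is
\begin{align*}
F^\circ(im+j)+\rho v_{ij},\qquad\text{where}\qquad v_{ij}=\bar\nu_i\xi_j+d_iz_j+e_iz_m.
\end{align*}
Here $v_{ij}$ is a difference of two probabilities, so this value lies in $[p-\kappa,p+2\kappa]$. Extend $G$ from this interval to a $C^2$ function $\tilde G$ on $\mathbb R$ with $|\tilde G''-\omega|\le\epsilon\omega$. By~(\ref{eqn:cdf}), the objective equals a constant minus
\begin{align*}
\mathcal J(z)=\frac1{5m}\sum_{i,j}\tilde G\big(F^\circ(im+j)+\rho v_{ij}\big).
\end{align*}
We will use the following identities. Both $d$ and $e$ are orthogonal to $(1,1,1,1)$ and $(0,1,2,3)$, and
\begin{align}
\label{eqn:inner}
\langle d,\bar\nu\rangle=0,\qquad|d|^2=\tfrac{20}{16},\qquad\langle d,e\rangle=-\tfrac{10}{16},\qquad|e|^2=\tfrac6{16}.
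\end{align}

\textbf{Step 3: The optimal policy.}
Since $d$ and $e$ are linearly independent, $\mathcal J$ is strongly convex on $\mathbb R^m$. Let $z$ be its unconstrained minimizer and let $\bar v=\max_{i,j}|v_{ij}|$ at this point. We have
\begin{align*}
\tilde G'\big(F^\circ(im+j)+\rho v_{ij}\big)=g(F^\circ(im+j))+\rho\omega\big(v_{ij}+O(\epsilon\bar v)\big).
\end{align*}
The first term on the right is affine in $i$, so it drops out of the gradient of $\mathcal J$. Using~(\ref{eqn:inner}) and $\sum_j\xi_j=0$, the first-order conditions become
\begin{align*}
20z_j-10z_m=O(\epsilon\bar v)\quad(j<m),\qquad
10z_m+\sum_{j=1}^m(6z_m-10z_j)=O(m\epsilon\bar v).
\end{align*}
Substituting the first into the second gives $(m+5)z_m=O(m\epsilon\bar v)$, and hence $\|z\|_\infty=O(\epsilon\bar v)$. Since $\bar v\le1/m+2\|z\|_\infty$, we get $\|z\|_\infty=O(\epsilon/m)$ when $\epsilon$ is small enough. The corresponding policy is
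\begin{align}
\label{eqn:policy}
\pi_j=\frac{1/4+\sigma_j/8+O(\epsilon)}{1+\sigma_j/4}=\frac7{30}+\frac{\sigma_j}{15}+O(\epsilon).
\end{align}
These numbers lie in $(0,1)$, so the unconstrained minimizer is feasible. It follows that every optimal policy has these values of $\pi_j$. We denote the minimizer by $z^*$ from now on.

\textbf{Step 4: Regret.}
Let $w=\sum_j\mu_j\pi_j=z_m+1/4$. Its optimal value is $w^*=1/4+O(\epsilon)$. By~(\ref{eqn:inner}), $|\alpha d+\alpha'e|^2\ge(\alpha')^2/16$ for all real $\alpha,\alpha'$. Since $\tilde G''\ge\omega/2$, every policy has suboptimality
\begin{align}
\label{eqn:growth}
\mathcal J(z)-\mathcal J(z^*)\ge\frac{\omega\rho^2}{20m}\sum_{j=1}^m\big|(z_j-z_j^*)d+(z_m-z_m^*)e\big|^2\ge\frac{\omega\rho^2}{320}(w-w^*)^2.
\end{align}
In episode $k$, Thompson sampling plays~(\ref{eqn:policy}) with the sampled signs $\sigma^k$. Both $\sigma$ and $\sigma^k$ sum to zero, so in the true MDP,
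\begin{align*}
w^*-w=\frac1{60}\Big(1-\frac1m\sum_j\sigma_j\sigma_j^k\Big)+O(\epsilon).
\end{align*}
At least half of the $2K$ blocks contain no earlier observation of $Y$. Given $H_k$, the true and sampled signs of such a block are independent and uniform. Thus $\E[\frac1m\sum_j\sigma_j\sigma_j^k]\le1/2$, and $\E[w^*-w]\ge1/200$ when $\epsilon$ is small enough. By~(\ref{eqn:growth}) and Jensen's inequality, each episode has expected regret at least $\omega\rho^2/(320\cdot200^2)$, which depends only on $G$. \qed

\textbf{Two consequences.}
First, all rewards in this example are multiples of $1/(40K)$, so $\mathfrak A_{40K}$ also has linear regret.

Second, any two MDPs in the example have the same transitions, and their reward CDFs differ by at most $1/(2m)$. Yet by the first equality in~(\ref{eqn:decomp}), which holds for every $G$, the values of some policy in two of them differ by at least $c_G$. The simulation bound in terms of reward CDFs in~\cite[Lemma~5.3]{bastani} therefore does not hold for all policies that depend on past rewards. This is why the usual transfer from optimism to Thompson sampling is unavailable here. None of our proofs uses that bound.

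\section{Proof of Theorem~\ref{thm:kink}}
\label{app:kink}

\textbf{Step 1: An objective with a sharp optimum.}
Since $g_+>0$, there is $q\in(p,1)$ at which $G'(q)$ exists and is positive. Let $\lambda_1=\lambda G'(q)$, $\lambda_2=\lambda(g_-+g_+)/2$, and $\psi(t)=G(p+\lambda_1t)+G(q-\lambda_2t)$. As $\lambda\to0$, uniformly over $|t|\le1$,
\begin{align*}
\psi(t)-\psi(0)=\tfrac12\lambda G'(q)(g_+-g_-)|t|+o(\lambda|t|).
\end{align*}
Fix $\lambda>0$ so small that for all $|t|\le1$ we have $0<p+\lambda_1t<q-\lambda_2t<1$ and $\psi(t)\ge\psi(0)+c|t|$, where $c>0$ depends only on $G$.

\textbf{Step 2: Construction.}
Take the tree of Appendix~\ref{app:lower}, with $n$ leaves and $N=nA$ arms. Add $2n$ middle states $(j,\pm)$ with reward zero, and three absorbing states with rewards $0,\frac12,1$. This uses $4n+2\le S$ states.

The prior draws independent uniform signs $\sigma_{ij}$, for $i\le N$ and $j\le n$, and an independent uniform arm $i^*$. Let $\epsilon=\sqrt{Nn/(4K)}\le1/16$, and let $\delta>0$ be small. Arm $i$ leads to $(j,\pm)$ with probability $(1\pm\epsilon_i\sigma_{ij})/(2n)$, where $\epsilon_i=\epsilon+\delta\one(i=i^*)$. Let $U=\{(j,\sigma_{i^*j}):j\le n\}$ and $w^*=(1+\epsilon+\delta)/2$. Arm $i^*$ reaches $U$ with probability $w^*$, and every other arm does so with smaller probability.

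In a middle state $s$, action $a\in\{0,1\}$ leads to the three absorbing states, in increasing order of reward, with cumulative probabilities
\begin{align*}
p+\lambda_1(a-w^*),\qquad q-\lambda_2(a-w^*)+\delta\big(w^*-a\one(s\in U)\big),\qquad1.
\end{align*}
Other actions duplicate action $0$. The agent then spends $T'\ge T/2$ steps in the absorbing state.

For a given policy, let $w$ be the probability of taking action $1$ in a middle state, and let $w_U\le w^*$ be the probability of doing so in $U$. The value of the policy is
\begin{align*}
T'-\frac{T'}2\Big[G\big(p+\lambda_1(w-w^*)\big)+G\big(q-\lambda_2(w-w^*)+\delta(w^*-w_U)\big)\Big].
\end{align*}
Since $G$ is nondecreasing and $G'(q)>0$, a policy is optimal exactly when $w=w_U=w^*$. Such a policy must select arm $i^*$ and take action $1$ exactly on $U$. Every policy has suboptimality at least $cT'|w-w^*|/2$.

\textbf{Step 3: Regret.}
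For every $\delta>0$, Thompson sampling selects the sampled arm and takes action $1$ on the sampled set $U$. Choices among duplicate actions carry no information. The joint distribution of the parameters, samples and remaining observations is supported on a finite set and is continuous in $\delta$ at $0$. It therefore suffices to bound $\sum_k\E[w^*-w]$ for the same rule at $\delta=0$, and then take $\delta$ small.

At $\delta=0$, the likelihood does not involve $i^*$. The selected arms $i_k$ are then i.i.d.\ uniform, and $i_k$ is independent of the true and sampled signs. In episode $k$,
\begin{align*}
w^*-w=\frac\epsilon2\Big(1-\frac1n\sum_j\sigma_{i_kj}\sigma^k_{i_kj}\Big).
\end{align*}
The number of observations of each pair $(i,j)$ is independent of $\sigma$ and has mean at most $K/(Nn)$. Each observation carries at most $\mathrm{kl}(\frac{1+\epsilon}2,\frac12)\le\epsilon^2$ nats of information about $\sigma_{ij}$. Writing $I$ for mutual information, Pinsker's inequality gives
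\begin{align*}
\E[\sigma_{ij}\sigma_{ij}^k]=\E\big[\E[\sigma_{ij}\mid H_k]^2\big]\le2I(\sigma_{ij};H_k)\le\frac{2K\epsilon^2}{Nn}=\frac12.
\end{align*}
Hence $\E[w^*-w]\ge\epsilon/4$ in every episode. For small $\delta>0$, the regret is at least $cT'K\epsilon/16\gtrsim cTS\sqrt{AK}$. \qed

\section{Proof of Theorem~\ref{thm:rounded}}
\label{app:rounded}

\textbf{Step 1: Rounding error.}
This step is the discretization argument of~\cite{bastani}. A policy for $\M_m$ can simulate any policy for $\M$ by drawing each unrounded reward from its conditional distribution given the rounded one. Its return is then at least as large, so the optimal value of $\M_m$ is at least that of $\M$. Conversely, running a policy for $\M_m$ in $\M$ lowers its return by at most $T/m$ on every path. The regret in $\M$ thus exceeds the regret in $\M_m$ by at most $KT/m$. From now on, we assume that all rewards lie in $\{0,1/m,\dots,1\}$.

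\textbf{Step 2: Stability of the return distribution.}
With $F_k$ and $F_k'$ as in Section~\ref{sec:proof}, we claim that for every $G$,
\begin{align}
\label{eqn:stable}
\E\sum_k\|F_k-F_k'\|_\infty^2\lesssim\iota^2SA(S+m+T).
\end{align}
For this step, define $\mathcal C_k$ using only the indicator functions. Episodes in which $\mathcal E_k$ fails contribute at most $2$ in total. Condition on $(\M,H_k,\M^k)$ and suppose $\mathcal E_k$ holds. Let $\chi_t=\min\{1,(S+m)\iota/n_{k,t}\}$.

Inequality~(\ref{eqn:atoms}) holds for each next state and each reward value. Apply it, as in Lemma~\ref{lem:step}(i), to the terms of
\begin{align*}
Q-Q^k=(P-P^k)\otimes R+P\otimes(R-R^k)-(P-P^k)\otimes(R-R^k).
\end{align*}
For \emph{every} function $f(s',r)$ with values in $[0,1]$, this gives, at step $t$,
\begin{align}
\label{eqn:anyf}
|(Q-Q^k)f|\lesssim\sqrt{\chi_t\,\VV f}+\chi_t.
\end{align}

Fix a threshold $z$. Let $f_t$ be the probability that $Z\le z$ when the history at step $t$ is continued by $\pi^k$ in $\M^k$. Taking expectations over the episode in $\M$, let
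\begin{align*}
\theta=\E\sum_t|(Q-Q^k)f_{t+1}|\qquad\text{and}\qquad\chi=\E\sum_t\chi_t.
\end{align*}
The value $f_t$ is the average of $Q^kf_{t+1}$ over the action. Telescoping therefore gives $|F_k(z)-F_k'(z)|\le\theta$. By Jensen's inequality, we also have
\begin{align*}
\E\sum_t\VV f_{t+1}\le\E\sum_t\big(f_{t+1}^2-(Q^kf_{t+1})^2\big)+2\theta\le\E\sum_t(f_{t+1}^2-f_t^2)+2\theta\le1+2\theta.
\end{align*}
Now~(\ref{eqn:anyf}) and Cauchy--Schwarz give $\theta\lesssim\sqrt{(1+\theta)\chi}+\chi$, so $\min\{1,\theta\}^2\lesssim\chi$. Since $\chi$ does not depend on $z$, we get $\|F_k-F_k'\|_\infty^2\lesssim\chi$. Sum over $k$, using~(\ref{eqn:counts}) for the late steps and $\chi_t\le1$ for the at most $2SAT$ early steps. This proves~(\ref{eqn:stable}).

\textbf{Step 3: Regret.}
For every $G$, the regret in the rounded MDP is
\begin{align*}
\E\sum_k\big(\Phi(F_k)-\Phi(F_k')\big)\le LT\,\E\sum_k\|F_k-F_k'\|_\infty.
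\end{align*}
Cauchy--Schwarz, (\ref{eqn:stable}) and Step~1 give the first bound.

If $G$ is $\beta$-semiconcave, combine~(\ref{eqn:decomp}), (\ref{eqn:psi}), (\ref{eqn:stable}) and Lemma~\ref{lem:key}, using $\Sigma\le LT\sqrt K$. Together with Step~1, this gives
\begin{align*}
\regret(\mathfrak A_m)\lesssim\frac{KT}m+\iota^2LT\sqrt{SAK}+\iota^3L^2T^2S^{5/2}A+\iota^2\beta TSA(S+m+T).
\end{align*}
The stated choice of $m$ gives the second bound. \qed

\end{document}
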